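# Sharp $L_1$ Lower Bounds for Median-of-Means Kernel Density Estimation with Large Blocks, and the Extremals of Nash's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the normalized Median-of-Means kernel density estimator (MoM-KDE) can converge in $L_1$ at a fixed bounded continuous density on $\mathbb R^d$. The kernel is nonnegative, radially non-increasing, Lipschitz and of fast decay. The bandwidth and the number $S$ of blocks are deterministic, and the block size exceeds a constant depending on the density and the kernel. Outside one explicit family of densities, the mean error is at least of order $n^{-2/(d+4)}+(S/n)^{2/(d+2)}$, even without outliers. This order is attained at smooth compactly supported densities. The exceptional family consists of the uniform mixtures of non-overlapping translates of an extremal of Nash's inequality. There, the bias of the median can cancel the bias of the kernel. We find the order of the risk on this family for every bandwidth and number of blocks, and its minimum is $n^{-3/(d+6)}$. We also give necessary and sufficient conditions for $L_1$-consistency when the block size tends to infinity.

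## 1 Introduction

A robust density estimator should resist outliers without losing much accuracy when they are harmless. Several modifications of the Kernel Density Estimator (KDE) have this aim (Kim and Scott, 2012; Vandermeulen and Scott, 2014). Humbert et al. (2020, 2022) proposed a particularly simple one, MoM-KDE: split the sample into $S$ blocks, take the pointwise median of the $S$ kernel estimates, and normalize.

Their analysis takes $S$ larger than twice the number of outliers. It gives a sup-norm bound of order $(S\log n/n)^{\alpha/(2\alpha+d)}$ for $\alpha$-Hölder densities with $\alpha\le1$, and an $L_1$-consistency statement without a rate. Lovas and Tukora (2026) extend the analysis to mixing samples, and Wen et al. (2025) replace kernels by forests. We know of no lower bound on the $L_1$ error of MoM-KDE.

For the ordinary KDE, the limits are classical. Devroye and Penrod (1984) showed that on the line, with the usual nonnegative kernels, no density can be estimated faster than $n^{-2/5}$ in $L_1$. Their argument uses the linearity of the estimator. It does not apply to MoM-KDE, where the median and the normalization each add a nonlinear bias.

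The bias of the median is well understood for a single sum. The mean exceeds the median by about one sixth of the third cumulant divided by the variance (Haldane, 1942; Hall, 1980). Minsker (2019) controls this gap for MoM estimators by normal approximation. De Juan and Mazuelas (2025) use asymmetry to show that scalar MoM is suboptimal for light tails under adversarial contamination. In density estimation the gap is a function of the location, and it interacts with the smoothing bias.

**Contributions.** We work with a bounded continuous density, a kernel satisfying the assumptions of Section 3.1, deterministic tuning, and sufficiently large blocks.

1. We prove an $L_1$ lower bound at every individual density outside an explicit family $\mathcal N$. It is sharp for compactly supported densities with a Lipschitz gradient. With a proportion $\varepsilon$ of outliers, the usual choice of $S$ costs $\varepsilon^{2/(d+2)}$, whereas the ordinary KDE pays at most a multiple of $\varepsilon$.
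2. We show that every member of $\mathcal N$ is a true exception, and we find the order of its risk for all tuning parameters. On the line, MoM-KDE estimates the raised cosine density at the rate $n^{-3/7}$, below the Devroye–Penrod barrier. No other density in our setting does better.
3. We characterize $L_1$-consistency. The condition $nh^d\to\infty$ in Proposition 2 of the 2020 preprint of Humbert et al. must be replaced by $nh^d/S\to\infty$.

## 2 Median-of-Means Kernel Density Estimation

### 2.1 Outlier setup

We use the $\mathcal O\cup\mathcal I$ framework of Lecué and Lerasle (2019). The indices $1,\dots,n$ are split into fixed unknown sets $\mathcal I$ and $\mathcal O$, with $\varepsilon=|\mathcal O|/n\le1/2$. The inliers $(X_i)_{i\in\mathcal I}$ are i.i.d. with density $f$. The outliers are arbitrary and may depend on the inliers. A sample is *clean* if $\mathcal O=\emptyset$.

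### 2.2 MoM-KDE

**Definition 1** (MoM-KDE; Humbert et al., 2020). Let $n=mS$ and $h\in(0,1]$. Draw a uniform partition $B_1,\dots,B_S$ of the indices into blocks of size $m$, independently of the sample. Set
$$
\hat f_s(x)=\frac1{mh^d}\sum_{i\in B_s}K\Big(\frac{X_i-x}h\Big),\qquad M(x)=\operatorname{Median}\big(\hat f_1(x),\dots,\hat f_S(x)\big).
$$
For even $S$, the median is the midpoint of the two central values. With $Z=\int M$, the estimator is $\tilde f=M/Z$, and $\tilde f=0$ if $Z=0$.

Let $R_0$ denote $\mathbb E\|\tilde f-f\|_1$ for a clean sample. Let $R_\varepsilon$ be the supremum of this mean error over all ways of generating $\varepsilon n$ outliers. Since outliers may be drawn from $f$, we have $R_0\le R_\varepsilon$. Our lower bounds concern $R_0$ and our upper bounds concern $R_\varepsilon$.

### 2.3 Three sources of bias

Put $\Omega=\{f>0\}$ and
$$
\lambda=mh^d=\frac{nh^d}S,\qquad \tau=\frac12\int u_1^2K(u)\,du,\qquad \kappa=\frac{\int K^3}{6\int K^2}.
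$$
The following informal calculation explains the results and is not used in the proofs.

Smoothing adds $\tau h^2\Delta f$ to $f$. The median subtracts $\kappa/\lambda$ throughout $\Omega$, whatever the value of $f$. Normalization returns the lost mass in proportion to $f$. The total bias is therefore about
$$
\tau h^2\Delta f-\frac\kappa\lambda\big(\mathbf 1_\Omega-|\Omega|f\big).
$$
It vanishes only if $f$ solves a free boundary problem, namely (1) below.

## 3 Theoretical analysis

All proofs are in the Appendix.

### 3.1 Setup and assumptions

**Assumption 1** (Density). $f$ is bounded and continuous.

**Assumption 2** (Kernel). $K(u)=k(|u|)$, where $|\cdot|$ is the Euclidean norm and $k$ is nonnegative, non-increasing and Lipschitz. Moreover $\int K=1$.

**Assumption 3** (Tail). There is $r_0>0$ such that $k(2r)\le2^{-(d+4)}k(r)$ for all $r\ge r_0$.

These assumptions are in force throughout. They cover the Gaussian, exponential, triangular, cosine and Epanechnikov kernels, but not the uniform kernel. They imply $\int|u|^3K<\infty$. We enlarge $r_0$ so that $k(r_0)<k(0)$.

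Let $J_\nu$ be the Bessel function of the first kind, and let $j_*$ be the first positive zero of $J_{d/2}$. Define
$$
\mathcal J(r)=r^{1-d/2}J_{d/2-1}(r),\qquad \psi(x)=\Big(1-\frac{\mathcal J(|x|)}{\mathcal J(j_*)}\Big)\mathbf 1_{\{|x|<j_*\}}.
$$
The function $\psi$ is positive on the ball $\{|x|<j_*\}$ and has a Lipschitz gradient on $\mathbb R^d$. It satisfies $\Delta\psi=\mathbf 1_{\{\psi>0\}}-\psi$. On the line, $\psi(x)=1+\cos x$ for $|x|<\pi$.

Up to translation, dilation and scalar multiplication, $\psi$ is the extremal of Nash's inequality $\|u\|_2^{2+4/d}\le C_d\|u\|_1^{4/d}\|\nabla u\|_2^2$ (Carlen and Loss, 1993; see also Bouin et al., 2018).

**Definition 2** (Nash densities). The class $\mathcal N$ consists of the densities
$$
f(x)=\frac ab\sum_{i=1}^N\psi\big(\sqrt b\,(x-x_i)\big),
$$
where $N\ge1$, $b>0$, the open balls of radius $j_*/\sqrt b$ centered at the $x_i$ are disjoint, and $a=b/|\Omega|$. For such a density, put $\gamma=\tau a/\kappa$.

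### 3.2 $L_1$ consistency and optimal rates of MoM-KDE

We first identify the solutions of the free boundary problem.

**Lemma 1** (Rigidity). *A bounded continuous density belongs to $\mathcal N$ if and only if, for some $a>0$ and $b\in\mathbb R$,*
$$
\Delta f=a\mathbf 1_\Omega-bf\quad\text{in the sense of distributions on }\mathbb R^d.\tag{1}
$$

This is a symmetry result of the type proved by Serrin (1971). Our proof uses the moving plane method with the small-volume argument of Berestycki and Nirenberg (1991). We include it because nothing is known beforehand about the regularity of $\Omega$.

**Proposition 1** ($L_1$-consistency). *Suppose that $n/S\to\infty$ and $\varepsilon\to0$. Then $R_\varepsilon\to0$ if and only if $h\to0$ and $nh^d/S\to\infty$. These two conditions are already necessary for $R_0\to0$.*

Sufficiency is routine. Necessity shows, for instance, that $S=\sqrt n$ and $h^d=n^{-1/2}$ give an inconsistent estimator at every bounded continuous density. This choice meets the hypotheses of Proposition 2 in the 2020 preprint of Humbert et al.

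The next two propositions are our main results.

**Proposition 2** (Densities outside $\mathcal N$). *Let $f\notin\mathcal N$. There are $c,m_0>0$, depending on $f$ and $K$, such that for all $m\ge m_0$, $S\ge1$ and $h\in(0,1]$,*
$$
R_0\ge c\min\Big\{1,\ h^2+\frac1{\sqrt{nh^d}}+\frac S{nh^d}\Big\}.\tag{2}
$$
*Conversely, let $f$ be any compactly supported density with a Lipschitz gradient. Then, for all $m,S,h$ and a constant $C=C(f,K)$,*
$$
R_\varepsilon\le C\Big(h^2+\frac1{\sqrt{nh^d}}+\frac S{nh^d}+\varepsilon\Big).\tag{3}
$$

The lower bound needs no differentiability and no tail condition on $f$.

**Proposition 3** (Densities in $\mathcal N$). *Let $f\in\mathcal N$, and put*
$$
\rho=h^3+\frac1{\sqrt{nh^d}}+\Big|\frac S{nh^d}-\gamma h^2\Big|.
$$
*There are $c,C,m_0>0$, depending on $f$ and $K$, such that for all $m\ge m_0$, $S\ge1$ and $h\in(0,1]$,*
$$
c\min\{1,\rho\}\le R_0\le R_\varepsilon\le C(\rho+\varepsilon).
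$$

The term $h^3$ comes from a layer of width $h$ around $\partial\Omega$. There a block has only a bounded number of nearby points, and the limit law is compound Poisson or, more generally, infinitely divisible. We show that no admissible kernel removes the bias in this layer.

**Corollary 1** (Optimal rates). *Let $m\ge m_0(f,K)$.*

*(i) If $f\notin\mathcal N$, then*
$$
\inf_hR_0\ge c\big(n^{-2/(d+4)}+(S/n)^{2/(d+2)}\big).
$$
*This order is attained by $R_\varepsilon$ when $S>2|\mathcal O|$ and $f$ is compactly supported with a Lipschitz gradient.*

*(ii) If $f\in\mathcal N$, then*
$$
\inf_hR_0\ge c\big(n^{-3/(d+6)}+(S/n)^{3/(d+2)}\big).
$$
*This order is attained by $R_\varepsilon$ when $S>2|\mathcal O|$ and $S\ge n^{4/(d+6)}$.*

Table 1 shows the effect of the constraint $S>2|\mathcal O|$. Its first row is (3) with $S=1$.

**Table 1.** Mean $L_1$ error at a compactly supported density with a Lipschitz gradient, for small $\varepsilon$ and large blocks. We assume that $n$ has a divisor $S$ of the optimal order.

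| Estimator | Density | Order after tuning |
|---|---|---|
| KDE | any | at most $n^{-2/(d+4)}+\varepsilon$ |
| MoM-KDE, $S>2\lvert\mathcal O\rvert$ | $f\notin\mathcal N$ | exactly $n^{-2/(d+4)}+\varepsilon^{2/(d+2)}$ |
| MoM-KDE, $S>2\lvert\mathcal O\rvert$ | $f\in\mathcal N$ | exactly $n^{-3/(d+6)}+\varepsilon^{3/(d+2)}$ |

Thus, outside $\mathcal N$, MoM-KDE with $S>2|\mathcal O|$ keeps the rate $n^{-2/(d+4)}$ only up to $|\mathcal O|\asymp n^{2/(d+4)}$. The ordinary KDE keeps it up to $|\mathcal O|\asymp n^{(d+2)/(d+4)}$.

By (5) below, the lower bounds also hold for the unnormalized median $M$. For compactly supported $f$ they hold in sup-norm as well, since $\|\tilde f-f\|_1\le2|\Omega|\,\|\tilde f-f\|_\infty$.

## 4 Examples

**Example 1** (Raised cosine). Take $d=1$, the Gaussian kernel, and $f(x)=(1+\cos x)/(2\pi)$ on $[-\pi,\pi]$. Then $\tau=1/2$, $\kappa=1/(6\sqrt{3\pi})$ and $\gamma=\frac32\sqrt{3/\pi}$. Choose $S\asymp n^{4/7}$ and $h=(S/(\gamma n))^{1/3}$. By Proposition 3, the risk is of order $n^{-3/7}$, even with $O(n^{4/7})$ outliers.

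The restriction to large blocks cannot be dropped.

**Example 2** (Blocks of size one). Let $d=1$, and suppose that $k$ is positive on $[0,1)$ and zero on $[1,\infty)$. There is a Lipschitz density for which $S=n$ and $h=1$ give $R_0=O(n^{-1/2})$. It is constructed in Appendix A.7 as an exact fixed point of smoothing, taking the median and normalizing.

## 5 Conclusion

With large blocks and under Assumptions 1–3, MoM-KDE improves on the rate $n^{-2/(d+4)}$ exactly at the Nash densities, and it never improves on $n^{-3/(d+6)}$. At every other density, using $S$ blocks costs at least $(S/n)^{2/(d+2)}$.

Our constants depend on the density. The proofs do not cover data-driven tuning, discontinuous densities, or kernels that are discontinuous or take negative values.

# APPENDIX

## A Technical proofs

Write
$$
v=(nh^d)^{-1/2}=(\lambda S)^{-1/2},\qquad \delta=h^2+1/\lambda,\qquad f_h=h^{-d}K(\cdot/h)*f.
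$$
Balls are denoted by $\mathbb B(x,r)$. The standard normal distribution function and density are $\Phi$ and $\varphi$.

At least half of any list lies on each side of its median. Hence, for all real $a_1,\dots,a_S,q$,
$$
|\operatorname{Median}(a_s)-q|\le\frac2S\sum_s|a_s-q|.\tag{4}
$$
In particular, $M$ is at most twice the full-sample KDE, and $Z\le2$. Since also $|Z-c|\le\|M-cf\|_1$, we have for every $c>0$
$$
\|M-Zf\|_1\le2\|\tilde f-f\|_1,\qquad \|\tilde f-f\|_1\le\frac2c\|M-cf\|_1.\tag{5}
$$

### A.1 The median at one point

Constants in this subsection depend only on $K$. Fix $x$, and let $Y=K((X-x)/h)$ with $X\sim f$. Let $F_l$ be the distribution function of a sum of $l$ independent copies of $Y$, and put $F=F_m$.

The mean of $F$ is $t=\lambda f_h(x)$. Denote its variance by $\sigma^2$ and its third and fourth cumulants by $\mu_3,\mu_4$. Since $0\le Y\le k(0)$, we have $\sigma^2\le k(0)t$.

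Call $x$ *regular* if $t\ge t_0$ and $f\ge f_h(x)/4$ on $\mathbb B(x,r_0h)$. Here $t_0$ is a large constant. At a regular point, put
$$
q=t-\frac{\mu_3}{6\sigma^2}.
$$

**Lemma 2** (Edgeworth expansion near the median). *At a regular point, $\sigma^2\ge ct$ and $|q-t|\le C$. For all $z,y\in\mathbb R$, $w\ge0$ and $m/2\le l\le m$,*
$$
|F(q+\sigma z)-\Phi(z)|\le C\big(|z|t^{-1/2}+t^{-3/2}\big),\tag{6}
$$
$$
F_l(y+w)-F_l(y)\le C\big(wt^{-1/2}+t^{-3/2}\big).\tag{7}
$$

*Proof.* Let $U$ be uniform on $\mathbb B(0,r_0)$. The profile $k$ is Lipschitz and nonconstant on $[0,r_0]$, so the law of $K(U)$ has a nonzero absolutely continuous component. Therefore $|\mathbb Ee^{i\xi K(U)}|\le1-c\min(\xi^2,1)$ for real $\xi$.

By regularity, the law of $Y$ dominates $c\,\mathbb EY$ times the law of $K(U)$. The characteristic function $\chi$ of $F$ thus satisfies
$$
|\chi(\xi)|\le\exp\big(-ct\min(\xi^2,1)\big).\tag{8}
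$$
Letting $\xi\to0$ gives $\sigma^2\ge ct$.

On a fixed small complex disc, $|\mathbb Ee^{i\xi Y}-1|\le2|\xi|\,\mathbb EY\le1/2$. So $\log\chi$ is analytic and $O(t)$ on this disc. By Cauchy's estimates, $\mu_3,\mu_4=O(t)$, and the fourth-order Taylor remainder is $O(t|\xi|^5)$ on a smaller disc. In particular $|q-t|\le C$.

Put $a_3=\mu_3/(6\sigma^3)=O(t^{-1/2})$ and $a_4=\mu_4/(24\sigma^4)=O(t^{-1})$. For $|\theta|\le t^{1/6}$, the characteristic function of the standardized sum equals
$$
e^{-\theta^2/2}\Big[1+a_3(i\theta)^3+a_4(i\theta)^4+\tfrac12a_3^2(i\theta)^6+O\big(t^{-3/2}(|\theta|^5+|\theta|^9)\big)\Big].
$$
For $|\theta|\ge t^{1/6}$, both this characteristic function and the main term above are $O(e^{-ct^{1/3}})$, the former by (8). Esseen's smoothing inequality with cutoff $t^{3/2}$ (Feller, 1971, XVI.3) gives
$$
\sup_z|F(t+\sigma z)-G(z)|\le Ct^{-3/2},\qquad G=\Phi-\varphi\,\big(a_3\mathrm{He}_2+a_4\mathrm{He}_3+\tfrac12a_3^2\mathrm{He}_5\big),
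$$
where $\mathrm{He}_j$ are the Hermite polynomials.

Now $\mathrm{He}_2(z)=z^2-1$, and $\mathrm{He}_3,\mathrm{He}_5$ are odd. Hence $G(-a_3)=1/2+O(t^{-3/2})$. The derivative of $G(z-a_3)-\Phi(z)$ is uniformly $O(t^{-1/2})$. Since $q=t-\sigma a_3$, this proves (6).

The same expansion holds for $F_l$, whose mean lies in $[t/2,t]$. As $G'$ is bounded, (7) follows. ∎

If $h\to0$ and $\lambda\to\infty$, then $h^{-d}\mathbb EY^j\to f(x)\int K^j$ for $j=1,2,3$. Every fixed $x\in\Omega$ is then eventually regular, and
$$
t/\lambda\to f(x),\qquad \sigma^2/\lambda\to f(x)\int K^2,\qquad t-q\to\kappa.\tag{9}
$$

Put $Y_i=K((X_i-x)/h)$ and $T_s=\sum_{i\in B_s}Y_i$, so that $\lambda M(x)=\operatorname{Median}(T_s)$. Also put $W(x)=S^{-1}\sum_{i\in\mathcal O}Y_i$.

**Lemma 3** (Pointwise error). *(i) For a clean sample and every $x$,*
$$
\mathbb E|\lambda M(x)-t|\le C\big(1+\sqrt{t/S}\big).
$$
*(ii) With outliers, at every regular point,*
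$$
\mathbb E|\lambda M(x)-q|\le C\big(\sqrt{t/S}+1/t+\varepsilon t+\mathbb EW(x)\big).
$$

*Proof.* The case $\sigma=0$ in (i) is trivial, so assume $\sigma>0$. Let $\hat H$ be the empirical distribution function of $T_1,\dots,T_S$. Let $H$ be its conditional expectation given the sample, and put $D=\|H-F\|_\infty$.

*Step 1: the size of $D$.* Let $U_l(y)$ be the proportion of $l$-subsets of $\mathcal I$ on which the $Y_i$ sum to at most $y$. With $J=B_1\cap\mathcal O$ and $W_J=\sum_{i\in J}Y_i$,
$$
H(y)=\mathbb E_J\,U_{m-|J|}(y-W_J).
$$
Let $1\le l\le\min(m,|\mathcal I|)$. The U-statistic $U_l$ is an average of empirical distribution functions, each based on $\lfloor|\mathcal I|/l\rfloor\ge S/4$ independent sums (Hoeffding, 1963). The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\|U_l-F_l\|_\infty\le CS^{-1/2}$. For a clean sample, this already yields $\mathbb ED\le CS^{-1/2}$.

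Now let $x$ be regular and $|J|\le m/2$. The law $F$ is the convolution of $F_{m-|J|}$ with a law on $[0,\infty)$ of mean $|J|t/m$. By (7),
$$
\sup_y|F_{m-|J|}(y-W_J)-F(y)|\le C\big((W_J+|J|t/m)\,t^{-1/2}+t^{-3/2}\big).
$$
We have $\mathbb E_JW_J=W(x)$, $\mathbb E|J|=\varepsilon m$ and $\mathbb P(|J|>m/2)\le2\varepsilon$. Therefore
$$
\sigma\,\mathbb ED\le C\big(\sqrt{t/S}+1/t+\varepsilon t+\mathbb EW(x)\big).
$$

*Step 2: moderate deviations.* Suppose that $|q'-t|\le\sigma$ and that, for $0\le z\le4$,
$$
F(q'+\sigma z)\ge\tfrac12+cz-\eta,\qquad F(q'-\sigma z)\le\tfrac12-cz+\eta.
$$
In case (i), the Berry–Esseen theorem gives this with $q'=t$ and $\eta=C/\sigma$. In case (ii), Lemma 2 gives it with $q'=q$ and $\eta=Ct^{-3/2}$.

The coordinates of a uniformly permuted list are negatively associated (Joag-Dev and Proschan, 1983). Given the sample, the indicators $\mathbf 1_{\{T_s\le y\}}$ are therefore non-positively correlated, and $\hat H(y)$ has variance at most $1/(4S)$.

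If $|\lambda M(x)-q'|>\sigma z$, then $\hat H(q'+\sigma z)\le1/2$ or $\hat H(q'-\sigma z)\ge1/2$. For $2(D+\eta)/c\le z\le4$, Chebyshev's inequality bounds the conditional probability of this event by $C/(Sz^2)$. Integrating in $z$,
$$
\mathbb E\min\{|\lambda M(x)-q'|,4\sigma\}\le C\sigma\big(\mathbb ED+\eta+S^{-1/2}\big).
$$

*Step 3: large deviations.* Replace the outliers by fresh draws from $f$, obtaining i.i.d. sums $T'_s$. By (4),
$$
|\lambda M(x)-q'|\le\frac2S\sum_s|T'_s-q'|+\frac2S\sum_s|T_s-T'_s|.
$$
The first term has mean at most $4\sigma$ and standard deviation at most $2\sigma/\sqrt S$. The second has mean at most $2(\mathbb EW(x)+\varepsilon t)$. Hence
$$
\mathbb E\big(|\lambda M(x)-q'|-4\sigma\big)_+\le2\big(\sigma/\sqrt S+\mathbb EW(x)+\varepsilon t\big).
$$
Adding Steps 2 and 3 and using Step 1 proves both claims. ∎

### A.2 Proof of Lemma 1

Members of $\mathcal N$ satisfy (1) by direct calculation. Conversely, assume (1). Testing against cutoffs $\zeta(x/r)$ that increase to $1$ gives $a|\Omega|=b$. So $|\Omega|<\infty$ and $b>0$.

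Both $f$ and $\Delta f$ now lie in every $L_p$. Thus $f\in W^{2,p}(\mathbb R^d)$ for $1<p<\infty$, the function $f$ is $C^1$, and $\nabla f=0$ on $\{f=0\}$.

We use the following standard fact (Brezis, 2011, Section 9.4). If a continuous $g\in H^1(\mathbb R^d)$ vanishes on the boundary of an open set $U$, then $g\mathbf 1_U\in H^1(\mathbb R^d)$, with gradient $\mathbf 1_U\nabla g$.

Let $D$ be a connected component of $\Omega$, and put $u=f\mathbf 1_D$. Applying the fact to $f$ and its first derivatives gives $u\in H^2\cap C^1$ and $\Delta u=a\mathbf 1_D-bu$.

*Moving planes.* Fix a unit vector $e$. Let $x^\mu$ be the reflection of $x$ in the hyperplane $\{x\cdot e=\mu\}$. Put
$$
w_\mu(x)=u(x)-u(x^\mu),\qquad P_\mu=\{x:\ x\cdot e>\mu,\ w_\mu(x)>0\}\subset D.
$$
On $P_\mu$ we have $-\Delta w_\mu\le bw_\mu$. Testing with $g=w_\mu\mathbf 1_{P_\mu}$ and using the Faber–Krahn inequality gives
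$$
\int|\nabla g|^2\le b\int g^2\le C|P_\mu|^{2/d}\int|\nabla g|^2.
$$
So $P_\mu$ is empty whenever its measure is below a fixed positive number. This holds for all large $\mu$.

Let $\mu_0$ be the infimum of those $\mu$ such that $P_{\mu'}=\emptyset$ for all $\mu'\ge\mu$. It is finite, because $P_\mu=\emptyset$ forces $\int_{\{x\cdot e>\mu\}}u\le\frac12\int u$. By continuity, $w=w_{\mu_0}\le0$ on $\{x\cdot e>\mu_0\}$.

Suppose that $w<0$ throughout $D\cap\{x\cdot e>\mu_0\}$. Dominated convergence then gives $|P_\mu|\to0$ as $\mu\uparrow\mu_0$, which contradicts the definition of $\mu_0$. So $w(x_0)=0$ at some point $x_0$ of this set.

Let $D'$ be the reflection of $D$, and let $E$ be the component of $D\cap D'$ containing $x_0$. On $E$ we have $\Delta w=-bw$, so $w$ is analytic there. Near $x_0$ it is nonpositive and subharmonic. The strong maximum principle and analyticity give $w=0$ on $E$.

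At a point of $\partial E$, the function $u$ and its reflection are equal, and one of them is zero. Hence $\partial E$ meets neither $D$ nor $D'$, and $E=D=D'$. Thus $u$ is symmetric about $\{x\cdot e=\mu_0\}$.

*Identification.* Place the origin at the intersection of the hyperplanes obtained for the coordinate directions. Then $u$ is even. If $\mu_0\ne0$ for some $e$, then $u$ has two distinct parallel hyperplanes of symmetry. It is then periodic, which is impossible for a nonzero integrable function.

So $\mu_0=0$ for every $e$, and $u$ is radial. It is radially non-increasing because $P_\mu=\emptyset$ for $\mu>0$. Therefore $D=\mathbb B(0,\varrho)$ for some finite $\varrho$.

In this ball, $u-a/b$ is a smooth radial solution of the Helmholtz equation. It is thus a multiple of $\mathcal J(\sqrt b|x|)$. Recall that $\mathcal J'(r)=-r^{1-d/2}J_{d/2}(r)$, whose positive zeros are simple. Monotonicity and $u(\varrho)=u'(\varrho)=0$ force $\sqrt b\,\varrho=j_*$ and $u=(a/b)\psi(\sqrt b\,\cdot)$.

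All components of $\Omega$ are therefore balls of the same radius. There are finitely many of them, since $|\Omega|<\infty$. ∎

### A.3 Proof of Proposition 1

*Sufficiency.* Let $\hat f^0$ be the KDE of $m$ clean observations. By (4) and (5),
$$
R_\varepsilon\le4\,\mathbb E\|\hat f^0-f\|_1+8\varepsilon.
$$
The first term tends to zero when $h\to0$ and $mh^d\to\infty$ (Devroye, 1983).

*Necessity.* Take a clean sample, and suppose that $m\to\infty$ and $R_0\to0$. We rule out two kinds of subsequence.

First suppose that $h\to h_0>0$. The law of large numbers, Scheffé's lemma and (4) give $\mathbb E\|M-f_{h_0}\|_1\to0$. Hence $f_{h_0}=f$. This is impossible, because the Fourier transform of $K$ has modulus less than one away from the origin.

Next suppose that $\lambda$ stays bounded. Put
$$
\ell=Am^{-1/d},\qquad V=A^d|\mathbb B(0,1)|,\qquad k_*=k(\ell/h).
$$
Choose the constant $A$ so large that $\ell/h\ge r_0$ and $e^{-V\|f\|_\infty/2}<1/20$. For every $x$ and every $i\ge0$,
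$$
m\,\mathbb P(|X-x|\le2^i\ell)\to V2^{id}f(x),
$$
and the left side is at most $V2^{id}\|f\|_\infty$.

Fix $y$ with $f(y)>\|f\|_\infty/2$. Eventually, a block misses $\mathbb B(y,\ell)$ with probability below $1/20$. Apply Markov's inequality to the number of such blocks. With probability at least $9/10$, we get $\lambda M(y)\ge k_*$.

Now fix $x\in\Omega$. By Assumption 3 and dominated convergence, the points outside $\mathbb B(x,2^j\ell)$ contribute to a block sum an expected amount of at most
$$
k_*\sum_{i\ge j}2^{-i(d+4)}m\,\mathbb P(|X-x|\le2^{i+1}\ell)\le k_*\big(2^{d+1-4j}Vf(x)+o(1)\big).
$$
Choose $j$, independently of $x$, so that $2^{d+2-4j}V\|f\|_\infty<1/40$. This contribution then exceeds $k_*f(x)/(2\|f\|_\infty)$ with probability eventually below $1/40$.

If also $V2^{jd}f(x)<1/40$, a block meets $\mathbb B(x,2^j\ell)$ with probability eventually below $1/40$. Markov's inequality then gives $\lambda M(x)\le k_*f(x)/(2\|f\|_\infty)$ with probability at least $9/10$.

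For such $x$ and $y$, eventually
$$
\mathbb P\Big(\frac{\tilde f(x)}{f(x)}\le\frac12\,\frac{\tilde f(y)}{f(y)}\Big)\ge\frac45.
$$
The admissible $x$ and $y$ form nonempty open sets, since $f$ is continuous and integrable. But $R_0\to0$ implies, along a subsequence, that both ratios tend to $1$ in probability for almost all $x,y\in\Omega$. This is a contradiction. ∎

### A.4 Proof of the lower bound in Proposition 2

Samples are clean in this subsection. Limits are taken along sequences of triples $(m,S,h)$, with $f$ fixed.

**Lemma 4** (Fluctuations survive normalization). *If $h\to0$ and $\lambda\to\infty$, then $v=O(R_0+\lambda^{-2})$.*

*Proof.* Otherwise there is a subsequence on which $R_0+\lambda^{-2}=o(v)$ and $S$ is either constant or tends to infinity. Fix distinct $x,y\in\Omega$, and use subscripts to indicate the point.

We have $Y_xY_y\le k(|x-y|/(2h))\,(Y_x+Y_y)$. The covariance of $T_1(x)$ and $T_1(y)$ is therefore $o(\lambda)$. By (9) and Lindeberg's theorem, these two sums, once standardized, converge to independent standard normal variables.

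We claim that
$$
\Big(\frac{\lambda M(x)-q_x}{\sigma_x/\sqrt S},\ \frac{\lambda M(y)-q_y}{\sigma_y/\sqrt S}\Big)\tag{10}
$$
converges in law to a pair of independent nondegenerate variables. For constant $S$, this follows from the continuous mapping theorem.

Let $S\to\infty$. The condition $\lambda^{-2}=o(v)$ means that $\lambda^{-3/2}=o(S^{-1/2})$. By (6), for fixed $z$, the indicator of $\{T_s(x)\le q_x+\sigma_xz/\sqrt S\}$ has mean
$$
\frac12+\frac{\varphi(0)z+o(1)}{\sqrt S}.
$$
The same holds at $y$, with any fixed $z'$. The covariance of the two indicators tends to zero, by the joint normal limit above. The central limit theorem for their sums over $s$ shows that the distribution function of (10) tends to $\Phi(2\varphi(0)z)\,\Phi(2\varphi(0)z')$. This proves the claim.

By (9), the variable $v^{-1}\big(f(y)M(x)-f(x)M(y)\big)$, minus a deterministic shift, has a nondegenerate limit law. Its absolute mean therefore has a positive lower limit. On the other hand, (5) gives
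$$
\iint\mathbb E|f(y)M(x)-f(x)M(y)|\,dx\,dy\le2\,\mathbb E\|M-Zf\|_1\le4R_0=o(v).
$$
This contradicts Fatou's lemma. ∎

**Lemma 5** (The limiting equation). *Suppose that $m\to\infty$ and $R_0=o(\min\{1,\delta+v\})$. Then $h\to0$, $\lambda\to\infty$ and $v=o(\delta)$. Along a subsequence, $\kappa/(\tau\lambda h^2)$ tends to some $a\in(0,\infty)$, and $f$ satisfies (1) with this $a$.*

*Proof.* Proposition 1 gives $h\to0$ and $\lambda\to\infty$. Lemma 4 gives $v=o(\delta+v)$. Hence $v=o(\delta)$ and $R_0=o(\delta)$.

Pass to a subsequence on which $\tau h^2/\delta\to\alpha$ and $\kappa/(\lambda\delta)\to\beta$. These limits are not both zero. Put
$$
g_n=\frac{f_h-\mathbb EM}\delta,\qquad b_n=\frac{1-\mathbb EZ}\delta.
$$
By Lemma 3(i), the functions $g_n$ are uniformly bounded. By Lemma 3(ii) and (9), they converge to $\beta$ pointwise on $\Omega$. Along a further subsequence, $g_n$ has a weak-* limit $g\in L_\infty$, with $g=\beta$ almost everywhere on $\Omega$.

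Jensen's inequality and (5) give
$$
\Big\|\frac{f_h-f}\delta-g_n+b_nf\Big\|_1=\frac{\|\mathbb EM-(\mathbb EZ)f\|_1}\delta\le\frac{2R_0}\delta\to0.
$$
Also $(f_h-f)/h^2\to\tau\Delta f$ in the sense of distributions. Testing against a smooth compactly supported function not orthogonal to $f$ shows that $b_n$ has a finite limit $b'$. Thus
$$
\alpha\Delta f=g-b'f.
$$

If $\alpha=0$, then $\beta>0$ and $f$ is constant on $\Omega$. This is impossible for a continuous density.

So $\alpha>0$ and $\Delta f\in L_\infty$. Then $f\in W^{2,p}_{\rm loc}$ for all finite $p$, and its first and second derivatives vanish almost everywhere on $\{f=0\}$. Therefore
$$
\alpha\Delta f=\beta\mathbf 1_\Omega-b'f.
$$

If $\beta=0$, the Fourier transform of $f$ vanishes wherever $\alpha|\xi|^2\ne b'$. By continuity it vanishes everywhere, which is impossible. So $\beta>0$, and (1) holds with $a=\beta/\alpha$. ∎

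If no constants $c,m_0$ satisfied (2), there would be a sequence as in Lemma 5. Lemma 1 would then give $f\in\mathcal N$. This proves (2). ∎

### A.5 Proof of the upper bounds in Propositions 2 and 3

From now on, constants may depend on $f$. Let $f$ have compact support and an $L$-Lipschitz gradient. Nonnegativity of $f$ gives $|\nabla f|^2\le2Lf$. Taylor's formula and the symmetry of $K$ give $\|f_h-f\|_1\le Ch^2$ and, uniformly in $x$,
$$
h^{-d}\,\mathbb EY^j=f(x)\int K^j+O(h^2),\qquad j=1,2,3.
$$

Let $\Omega_\delta=\{f\ge C_0\delta\}$, with $C_0$ a large constant. For $x\in\Omega_\delta$, we have $f\ge f(x)/2$ on $\mathbb B(x,r_0h)$. We also have $f(x)/2\le f_h(x)\le2f(x)$ and $t\ge C_0/2$. So $x$ is regular, and the moment estimates give
$$
t-q=\kappa+O\big(h^2/f(x)+h\big).
$$
Lemma 3(ii) yields, for $x\in\Omega_\delta$,
$$
\mathbb E\Big|M(x)-f_h(x)+\frac\kappa\lambda\Big|\le C\Big(v+\varepsilon+\frac h\lambda+\frac\delta{\lambda f(x)}+\frac{\mathbb EW(x)}\lambda\Big).
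$$
Note that $\int W=\varepsilon\lambda$, wherever the outliers lie. Off $\Omega_\delta$, (4) gives $\mathbb E\int_{\Omega_\delta^c}M\le2\int_{\Omega_\delta^c}f_h+2\varepsilon$. Therefore
$$
\mathbb E\Big\|M-f_h+\frac\kappa\lambda\mathbf 1_\Omega\Big\|_1\le C\Big(v+\varepsilon+\frac h\lambda+\frac\delta\lambda\int_{\Omega_\delta}\frac1f+\int_{\Omega_\delta^c}f_h+\frac{|\Omega\setminus\Omega_\delta|}\lambda\Big).\tag{11}
$$

The right side is at most $C(v+\varepsilon+\delta)$, since $\int_{\Omega_\delta^c}f_h\le\|f_h-f\|_1+C_0\delta|\Omega|$. Thus $\mathbb E\|M-f\|_1\le C(v+\varepsilon+\delta)$, and (5) proves (3).

Now let $f\in\mathcal N$. If $1/\lambda\notin[\gamma h^2/2,\,2\gamma h^2]$, then $\delta\le C|1/\lambda-\gamma h^2|$, and (3) suffices. So assume that $1/\lambda$ lies in this interval, whence $\delta\asymp h^2$. We may also assume that $h$ is small, since $R_\varepsilon\le2$.

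The Hessian of $f$ has bounded variation, so $\|D^2f(\cdot+z)-D^2f\|_1\le C|z|$. Taylor's formula with integral remainder gives
$$
\|f_h-f-\tau h^2\Delta f\|_1\le Ch^3.\tag{12}
$$
Inside each ball of $\Omega$, the density is comparable to the squared distance to the boundary. Together with (12), this gives
$$
|\Omega\setminus\Omega_\delta|\le Ch,\qquad \int_{\Omega_\delta}\frac1f\le\frac Ch,\qquad \int_{\Omega_\delta^c}f_h\le Ch^3.
$$
Insert these bounds in (11), and use (1), (12) and $\tau a=\kappa\gamma$. We obtain
$$
\mathbb E\Big\|M-(1-\tau bh^2)f-\kappa\Big(\gamma h^2-\frac1\lambda\Big)\mathbf 1_\Omega\Big\|_1\le C(h^3+v+\varepsilon).\tag{13}
$$
Applying (5) with $c=1-\tau bh^2$ proves the upper bound in Proposition 3. ∎

### A.6 Proof of the lower bound in Proposition 3

Fix $\theta>0$. For $y\in\mathbb R$, let $\Sigma_y$ be a nonnegative random variable with
$$
\mathbb Ee^{-z\Sigma_y}=\exp\Big(-\theta\int\big(1-e^{-zK(u)}\big)(y+u_1)_+^2\,du\Big),\qquad z\ge0.
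$$
This will be the limit law of a block sum at depth $hy$ inside $\Omega$.

**Lemma 6** (The boundary bias never vanishes). *The set of $y$ for which $\theta y_+^2$ is not a median of $\Sigma_y$ has positive Lebesgue measure.*

*Proof.* Suppose first that $K$ is everywhere positive. Letting $z\to\infty$ shows that $\mathbb P(\Sigma_y=0)=0$. Every $y<0$ then belongs to the set.

Otherwise $K$ is supported in a ball $\mathbb B(0,r_1)$. Let $y\ge r_1$ and $t=\theta y^2$. Expand $(y+u_1)^2$; the term linear in $u_1$ integrates to zero. Hence $\Sigma_y$ has the law of $P_t+\zeta$, where $(P_t)$ is a compound Poisson process, $\zeta\ge0$ is independent of it, and
$$
\mathbb Ee^{-zP_t}=e^{-t\int(1-e^{-zK})},\qquad \mathbb Ee^{-z\zeta}=e^{-w(z)},\qquad w(z)=\theta\int\big(1-e^{-zK(u)}\big)u_1^2\,du.
$$
The Lévy process $V_t=t-P_t$ has no positive jumps. Its Laplace exponent is
$$
\Psi(z)=\log\mathbb Ee^{zV_1}=\int\big(e^{-zK}-1+zK\big).
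$$
Both $w$ and $\Psi$ are entire, and $\Psi$ is strictly increasing on $[0,\infty)$.

We use the potential density of a spectrally negative Lévy process (Kyprianou, 2014, Corollary 8.9). For $z>0$, the measure $\int_0^\infty e^{-\Psi(z)t}\,\mathbb P(V_t\in ds)\,dt$ is absolutely continuous, with density $e^{-zs}/\Psi'(z)$ on $s>0$. Consequently $\mathbb P(V_t=\zeta)=0$ for almost every $t$, and
$$
\int_0^\infty e^{-\Psi(z)t}\,\mathbb P(V_t>\zeta)\,dt=\frac{e^{-w(z)}}{z\Psi'(z)}.
$$

Suppose that the lemma fails. Then $\mathbb P(V_t>\zeta)=1/2$ for almost every $t\ge t_1=\theta r_1^2$. The left side above equals $1/(2\Psi(z))+\Theta(\Psi(z))$, where
$$
\Theta(p)=\int_0^{t_1}e^{-pt}\Big(\mathbb P(V_t>\zeta)-\frac12\Big)dt
$$
is entire. By analytic continuation, for all $z\in\mathbb C$,
$$
\Psi(z)\,e^{-w(z)}=z\Psi'(z)\Big(\frac12+\Psi(z)\,\Theta(\Psi(z))\Big).
$$

At a zero $z_0\ne0$ of $\Psi$ of order $j$, the left side would vanish to order exactly $j$ and the right side to order exactly $j-1$. So the only zero of $\Psi$ is its double zero at the origin.

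Since $\Psi$ has exponential type, Hadamard's factorization theorem gives $\Psi(z)=c_1z^2e^{c_2z}$. This contradicts $\Psi(z)=z+O(1)$ as $z\to+\infty$. ∎

Let $f\in\mathcal N$, and suppose that the lower bound fails. Then $R_0=o(\min\{1,\rho\})$ along a sequence with $m\to\infty$. Since $\rho\le C(\delta+v)$, Lemma 5 applies.

The constant $a$ in (1) is determined by $f$, because $f$ and $\mathbf 1_\Omega$ are linearly independent. So along a subsequence,
$$
h\to0,\qquad \lambda h^2\to1/\gamma,\qquad v=o(1/\lambda).
$$
In particular $S=1/(\lambda v^2)\to\infty$. Also $Z\to1$ in probability, by (13). We show that each of the three terms of $\rho$ is $O(R_0)$, which is a contradiction.

*The term $h^3$.* Choose a ball of $\Omega$ that extends furthest in the first coordinate, and write it as $\mathbb B(0,\varrho)$. For a set of unit vectors $\omega$ of positive surface measure, the point $\varrho\omega$ lies in the closure of no other ball. (For $d=1$, use counting measure.)

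Fix such an $\omega$ and $y\in\mathbb R$, and put $x=(\varrho-hy)\omega$. By (1), the second radial derivative of $f$ at the boundary, taken from inside, equals $a$. With $\theta=a/(2\gamma)$, it follows that
$$
\lambda f(x+hu)\to\theta\,(y-u\cdot\omega)_+^2,\qquad \lambda f(x+hu)\le C(|y|+|u|)^2.
$$
Dominated convergence in
$$
\mathbb Ee^{-zT_1(x)}=\Big(1-\frac1m\int\big(1-e^{-zK(u)}\big)\lambda f(x+hu)\,du\Big)^m
$$
shows that $T_1(x)$ converges in law to $\Sigma_y$. Moreover, $\lambda Zf(x)\to\theta y_+^2$ in probability.

Let $y$ belong to the set in Lemma 6. For some $\eta>0$, one of the events $\{\Sigma_y<\theta y_+^2-\eta\}$ and $\{\Sigma_y>\theta y_+^2+\eta\}$ has probability greater than $1/2$. Since $S\to\infty$, the portmanteau theorem and the law of large numbers give
$$
\liminf\mathbb E|\lambda M(x)-\lambda Zf(x)|\ge\eta.
$$
Integrate in polar coordinates, where $dx=h(\varrho-hy)^{d-1}\,dy\,d\omega$. Fatou's lemma and (5) give $\liminf\lambda R_0/h>0$. Since $h/\lambda\asymp h^3$, we obtain $h^3=O(R_0)$.

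*The term $v$.* Lemma 4 gives $v=O(R_0+h^4)=O(R_0)$.

*The remaining term.* Combining (13) with (5),
$$
\kappa\,\Big|\gamma h^2-\frac1\lambda\Big|\ \inf_{s\in\mathbb R}\|\mathbf 1_\Omega-sf\|_1\le2R_0+C(h^3+v)=O(R_0).
$$
The infimum is positive, so $|\gamma h^2-1/\lambda|=O(R_0)$. ∎

### A.7 Proofs of Corollary 1 and Example 2

**Corollary 1.** For (i), minimize $h^2+v$ and $h^2+1/\lambda$ separately over $h$. For attainment, take $h=\max\{n^{-1/(d+4)},m^{-1/(d+2)}\}$ in (3). The condition $S>2|\mathcal O|$ gives $\varepsilon<1/m$.

For (ii), first note that $h^3+v\ge cn^{-3/(d+6)}$. Next put $h_*=(\gamma m)^{-1/(d+2)}$. If $h\ge h_*/2$, then $h^3\ge h_*^3/8$. Otherwise $1/\lambda\ge2\gamma h^2$, and so
$$
|1/\lambda-\gamma h^2|\ge\frac1{2\lambda}\ge ch_*^2\ge ch_*^3.
$$
This proves the lower bound.

At $h=h_*$, the last term of $\rho$ vanishes. If $S\ge n^{4/(d+6)}$, then $v\le Ch_*^3$. Finally $\varepsilon<1/m\le Ch_*^3$. ∎

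**Example 2.** Let $\mathcal C$ be the set of even $1$-Lipschitz functions $r$ on $[-1,1]$ with
$$
|x|\le r(x)\le\max\{|x|,1-|x|\}.
$$
It is a nonempty compact convex subset of $C[-1,1]$. For $r\in\mathcal C$, let $f_r$ be the density on $[-1,1]$ proportional to $k\circ r$. This density is even, and it is positive for $0<|x|<1$.

Let $\Gamma r(x)$ be the median of $|X-x|$ for $X\sim f_r$. This median is unique, and it is even and $1$-Lipschitz in $x$. For $0\le x\le1$, the interval $[x-s,x+s]$ lies in $(0,\infty)$ if $s<x$, and it contains $[0,1]$ if $s\ge\max\{x,1-x\}$. Hence $\Gamma r\in\mathcal C$.

Uniqueness of the medians and equicontinuity make $\Gamma$ continuous. Schauder's theorem gives a fixed point $r$. Put $f=f_r$. Since $r(\pm1)=1$, the density $f$ is Lipschitz on $\mathbb R$. Since $r(0)$ is the median of $|X|$, we have $r(0)<1$, so $f>0$ on $(-1,1)$.

For $0\le x\le1$, we have $x-r(x)\in[-r(0),0]$. The density of $|X-x|$ is therefore bounded below on a neighborhood of its median, uniformly in $x$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the central order statistics of the $|X_i-x|$ are within $Cn^{-1/2}$ of $r(x)$ in mean. As $k$ is monotone and Lipschitz,
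$$
\mathbb E|M(x)-k(r(x))|\le Cn^{-1/2}.
$$

For $1<x<2$, we have $M(x)\le k(x-X^*)\le C|X^*|$, where $X^*$ is the upper central order statistic of the sample. Here $\mathbb E|X^*|\le Cn^{-1/2}$. For $x\ge2$, we have $M(x)=0$.

The same bounds hold for negative $x$. Thus $\mathbb E\|M-cf\|_1\le Cn^{-1/2}$ with $c=\int_{-1}^1k\circ r>0$, and (5) gives $R_0=O(n^{-1/2})$. ∎
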